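\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\A{\mathcal A}
\def\X{\mathcal X}
\def\Z{\mathcal Z}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\N{\mathbb N}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Characterizing the policies under which\\ Bayesian prediction is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequence prediction when the outcomes respond to actions. On each step an unknown policy from a set $\Pi$ picks an action, and an unknown environment from a class $\C$ returns an outcome; both are finite-valued. A forecaster sees the actions and must give the probabilities of the outcomes. Ryabko (2009) proved that, without actions, every class that has a predictor is predicted by a Bayesian mixture of countably many of its elements. We determine the sets $\Pi$ for which this remains true, with priors placed on the environments. It is true if and only if the \emph{actions} can be predicted on every class on which the outcomes can. When this condition fails, uncountably supported priors fail as well. For total variation the result holds for all $\Pi$ and $\C$. For expected average Kullback--Leibler divergence it holds when the sets of policies and environments are analytic, and with no such restriction when the policies ignore the outcomes. In the latter case we also find the exact cost of being Bayesian: the largest gap in asymptotic average loss between the best mixture and the best predictor equals the minimax loss of predicting $\Pi$ itself. One compact class of deterministic environments, predictable with logarithmic cumulative loss, attains this gap for all such $\Pi$.
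\end{abstract}

\section{Introduction}
An agent takes actions $a_1,a_2,\dots$ from a finite set $\A$, and after each action $a_t$ its environment produces an outcome $x_t$ from a finite set $\X$. A forecaster who has seen the past and the action $a_t$ announces probabilities for $x_t$. The forecaster knows that the environment belongs to a class $\C$ and that the agent's policy belongs to a set $\Pi$. It is not asked to predict the actions.

When there is only one action, this is the usual problem of sequence prediction. For that problem, \cite{R09} shows that if some predictor is consistent on the whole of $\C$, then so is a mixture $\sum_k w_k\mu_k$ of elements of $\C$. This holds for every class $\C$, both in total variation and in expected average Kullback--Leibler (KL) divergence.

The {\bf motivation} that \cite{R09} gives first for studying arbitrary classes is that an agent has to predict how its environment will respond to what it does. The theorems of that paper, however, have no actions in them. A prior over environments is chosen once and then has to serve whichever policy in $\Pi$ is followed, and this is not always possible.

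Consider combination locks. For $s\in\A^\infty$, let $\mu_s$ output 0 as long as the actions agree with $s$, and 1 ever after. The outcomes change at most once, so they are easy to predict under every policy. Yet for any prior there is an $s$ such that, for all $n$, the locks that share the first $n$ letters of $s$ have prior probability at most $|\A|^{-n}$. If the agent plays $s$ in the environment $\mu_s$, the Bayesian sees nothing but zeros and still loses at least $n\log|\A|$ bits in $n$ steps.

Here $\Pi$ contains all action sequences, which is an extreme case. Our question is where the boundary lies. Which sets of policies preserve the theorems of \cite{R09}, and how much is lost under the others?

{\bf Prior work.}
For prediction without actions, the results of \cite{R09} were developed in \cite{R10}. They were extended in \cite{R17} to classes with positive minimax loss. In \cite{R18} it is shown that a countable mixture matches the cumulative KL loss of any predictor, on every measure of the class, up to $8\log n+O(\log\log n)$. That paper ends by asking how far its result extends to interactive problems. Mixtures can have linear regret when the data come from outside the class \cite{R16}; in the present paper the true environment is always in the class. The book \cite{R20} collects these results.

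Mixtures over countable classes of environments with actions are treated in \cite{Hutter}. Work on logarithmic loss with side information bounds the regret for particular kinds of classes \cite{BK}, or mixes over a cover that need not lie in the class \cite{Wu}. It is known in other settings that a prior chosen independently of the inputs can be a handicap: see \cite{RR} for estimation with missing data and \cite{LM} for PAC-Bayes bounds. The locks are an example of the same kind, built from a class with mistake bound one in the sense of \cite{Littlestone}, and we claim no novelty for them. We know of no earlier characterization of the policies or input processes under which mixtures suffice.

{\bf The results.}
The answer is that mixtures suffice for predicting outcomes exactly when the actions can be predicted too.

For total variation we prove this for an arbitrary set of policies (Theorem~\ref{th:tv}). The condition then simplifies: the actions must be predictable in each single, known environment.

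For KL divergence, Theorem~\ref{th:cost} shows that some countable mixture predicts the outcomes with loss no greater, up to $2\log n+O(1)$, than that of any given predictor of actions and outcomes together. For policies that ignore the outcomes it also gives a matching lower bound. There is one class, predictable with loss $O(\log n)$, on which every prior has to pay the whole cost of predicting the actions. For every set $\Pi$ of such policies, the worst-case asymptotic cost of being Bayesian is therefore equal to the minimax loss for $\Pi$ (Corollary~\ref{cor}).

The hardest case is KL divergence with policies that react to the outcomes, since any change to the environment may change the agent's behaviour. Theorem~\ref{th:kl} establishes the characterization in this case for analytic sets of policies and environments, which include all Borel sets. Proposition~\ref{pr} shows that here, unlike for total variation, it is not enough to examine one environment at a time.

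\section{Preliminaries}
The sets $\A$ and $\X$ are finite, $\{0,1\}\subset\X$, and $\Z:=\A\times\X$. A \emph{history} is a word $z_{1..n}\in\Z^n$ with $z_t=(a_t,x_t)$; we write $z_{<t}$ for $z_{1..t-1}$. Sets of histories are identified with the corresponding unions of cylinders in $\Z^\infty$. All measures are probability measures, all classes are non-empty, and logarithms are to base 2. Throughout, $w_n:=1/(n(n+1))$, so that $\sum_{n\ge1}w_n=1$.

For measures $P,Q$ on $\Z^\infty$ (or on $\A^\infty$) let
$$
d_n(P,Q):=\E_P\log\frac{P(z_{1..n})}{Q(z_{1..n})},\qquad
\bar d(P,Q):=\limsup_{n\to\infty}\frac1n d_n(P,Q).
$$
The quantity $d_n$ is non-negative and non-decreasing in $n$. For $H\subset\Z^n$, passing to the partition $\{H,\Z^n\setminus H\}$ gives the standard bound
\begin{equation}\label{eq:fano}
Q(H)\le2^{-s}\quad\Longrightarrow\quad d_n(P,Q)\ge sP(H)-1 .
\end{equation}

\begin{definition}
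A measure $Q$ predicts $P$ \emph{in total variation} if, $P$-almost surely, $Q(z_{1..n})>0$ for all $n$ and
$$\sup_H|P(H|z_{1..n})-Q(H|z_{1..n})|\to0,$$
where $H$ ranges over the Borel sets. It predicts $P$ \emph{in expected average KL divergence} if $\bar d(P,Q)=0$. In either sense, a set of measures is \emph{predictable} if one measure predicts all its elements.
\end{definition}

Prediction in total variation is equivalent to absolute continuity, $P\ll Q$ \cite{BD,KL}. We also use a standard martingale fact. The ratio $Q(z_{1..n})/P(z_{1..n})$ has a finite limit $P$-a.s., and $P\ll Q$ if and only if this limit is $P$-a.s.\ positive.

A \emph{policy} $\pi$ specifies a distribution $\pi(\cdot|z_{<t})$ on $\A$ for every history. An \emph{environment} $\mu$ specifies a distribution $\mu(\cdot|z_{<t},a_t)$ on $\X$ for every history and action. A predictor of outcomes is an object of the same type as an environment. Put
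$$
\pi(z_{1..n}):=\prod_{t\le n}\pi(a_t|z_{<t}),\qquad
\mu(z_{1..n}):=\prod_{t\le n}\mu(x_t|z_{<t},a_t).
$$
The product of these two functions defines a measure $\pi\mu$ on $\Z^\infty$, and every measure on $\Z^\infty$ can be factored in this way. Write $\Pi\C:=\{\pi\mu:\pi\in\Pi,\ \mu\in\C\}$. A policy is \emph{open-loop} if it does not depend on the outcomes; we then identify it with a measure on $\A^\infty$.

\begin{definition}
A predictor $\rho$ \emph{predicts $\C$ under $\Pi$} if $\pi\rho$ predicts $\pi\mu$ for all $\pi\in\Pi$ and $\mu\in\C$. If such a $\rho$ exists, $\C$ is called \emph{$\Pi$-predictable}.
\end{definition}

The predictor $\rho$ is not told the policy. Its loss $d_n(\pi\mu,\pi\rho)$ is the expected sum, over the first $n$ steps, of the KL divergences between the true and the announced distributions of $x_t$. In the same way, a policy $\sigma$ can be used as a predictor of actions, with loss $d_n(\pi\mu,\sigma\mu)$. Since $\frac{\sigma\rho}{\pi\mu}=\frac{\sigma\mu}{\pi\mu}\cdot\frac{\pi\rho}{\pi\mu}$ on histories, we have
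\begin{gather}
d_n(\pi\mu,\sigma\rho)=d_n(\pi\mu,\sigma\mu)+d_n(\pi\mu,\pi\rho),\label{eq:chain}\\
\pi\mu\ll\sigma\rho\quad\Longleftrightarrow\quad\pi\mu\ll\sigma\mu\ \text{ and }\ \pi\mu\ll\pi\rho.\label{eq:ac}
\end{gather}
Thus, for a $\Pi$-predictable class $\C$, the statement ``$\Pi\C$ is predictable'' says precisely that the actions can be predicted as well. If $\pi$ and $\sigma$ are open-loop, then $d_n(\pi\mu,\sigma\mu)=d_n(\pi,\sigma)$, and $\pi\mu\ll\sigma\mu$ is equivalent to $\pi\ll\sigma$.

The spaces of policies and of environments are countable products of simplices, hence compact and metrizable. A non-empty subset is \emph{analytic} if it is a continuous image of $\N^\N$. Borel sets are analytic, and so are products of two analytic sets \cite{Kechris}.

\begin{definition}
A \emph{prior} on $\C$ is a Borel measure $W$ concentrated on a Borel subset of $\C$. Its \emph{mixture} is the predictor $\nu$ with $\nu(z_{1..n})=\int\mu(z_{1..n})\,dW(\mu)$. The mixture is \emph{discrete} if $W$ is concentrated on a countable set.
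\end{definition}

The forecasts of $\nu$ are the ratios $\nu(z_{1..t})/\nu(z_{<t})$, chosen arbitrarily where the denominator is zero. They are also the forecasts of a Bayesian who has independent priors on the policy and on the environment. For every policy $\pi$ and Borel set $H$ we have $\pi\nu(H)=\int\pi\mu(H)\,dW(\mu)$. Mixtures of policies are defined in the same way.

\section{Main results}
Two of the lower bounds use a device that turns any environment into a lock. Fix a predictor $\rho$. Let $e(z_{<t},a_t)$ be the first letter $x\in\X$ with $\rho(x|z_{<t},a_t)\le1/2$. We call the choice $x_t=e(z_{<t},a_t)$ the \emph{escape rule} of $\rho$.

Let $\D$ be a set of non-empty histories and $\mu$ an environment. Define $\mu^\D$ to act as $\mu$ on step $t$ if no prefix of $z_{<t}$ (including $z_{<t}$ itself) is in $\D$, and to follow the escape rule otherwise. No agent can tell $\mu^\D$ from $\mu$ before the history enters $\D$.

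\begin{lemma}\label{l:stop}
For every $\rho$ there is a predictor $\rho^*$ with the following property, in each of the two senses of prediction. If $\pi\rho$ predicts $\pi\mu$, then $\pi\rho^*$ predicts $\pi\mu^\D$ for every $\D$.
\end{lemma}
\begin{proof}
Let $\rho_s$ act as $\rho$ on steps $1,\dots,s$ and follow the escape rule afterwards. Put $\rho^*:=\frac12\rho+\frac12\sum_{s\ge1}w_s\rho_s$. Let $\tau\le\infty$ be the first $s$ with $z_{1..s}\in\D$.

Suppose $\pi\mu\ll\pi\rho$. On the set $\{\tau=\infty\}$ the measure $\pi\mu^\D$ coincides with $\pi\mu$. The rest of $\Z^\infty$ is a countable union of cylinders $z_{1..s}$ on which $\tau=s$. On each of these, $\pi\mu^\D$ is either zero or equal to $\mu(z_{1..s})/\rho(z_{1..s})$ times $\pi\rho_s$. Hence $\pi\mu^\D\ll\pi\rho^*$.

For KL divergence, let $y:=z_{1..\min(n,\tau)}$. With $\pi\mu^\D$-probability 1 we have $\mu^\D(z_{1..n})=\mu(y)$ and $\rho^*(z_{1..n})\ge\frac12w_n\rho(y)$. The law of $y$ is the same under $\pi\mu^\D$ as under $\pi\mu$. Therefore
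$$
d_n(\pi\mu^\D,\pi\rho^*)\le\log\frac2{w_n}+\E_{\pi\mu}\log\frac{\mu(y)}{\rho(y)}\le\log\frac2{w_n}+d_n(\pi\mu,\pi\rho).
$$
The last step holds because the expectation is the divergence between the laws of $y$ under $\pi\mu$ and $\pi\rho$, and $y$ is a function of $z_{1..n}$.
\end{proof}

\begin{theorem}\label{th:tv}
Let $\Pi$ be any set of policies. For prediction in total variation, the following are equivalent.
\begin{itemize}
\item[(a)] Every $\Pi$-predictable class $\C$ is predicted under $\Pi$ by a discrete mixture over $\C$.
\item[(b)] Every $\Pi$-predictable class $\C$ is predicted under $\Pi$ by a mixture over $\C$.
\item[(c)] For every $\Pi$-predictable class $\C$, the set $\Pi\C$ is predictable.
\item[(d)] For every environment $\mu$, the set $\Pi\{\mu\}$ is predictable.
\end{itemize}
If the policies are open-loop, these conditions hold if and only if $\Pi$ is predictable as a set of measures on $\A^\infty$.
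\end{theorem}

For instance, Theorem~1 of \cite{R09} extends to every countable set of policies. It does not extend to actions that are independent tosses of a coin with unknown bias.

The main implication is (b)$\Rightarrow$(d). If the agents are unpredictable in some environment, they reach uncountably many disjoint closed sets of trajectories with positive probability. We make a lock out of each set, and a consistent prior would need an atom on every lock. Step~2 below is a classical chain-condition argument (cf.\ \cite{HS,Musial}), included for completeness.

\begin{proof}
\noindent{\em Step 1: sufficiency.}
Assume (d), and let $\rho$ predict $\C$ under $\Pi$. Applying (d) to the environment $\rho$ gives a measure $Q$ with $\pi\mu\ll\pi\rho\ll Q$ for all $\pi\in\Pi$ and $\mu\in\C$. This is (c).

Assume (c), and let $\C$ be $\Pi$-predictable. Theorem~1 of \cite{R09} states that a set of measures that is predictable in total variation contains a sequence whose mixture, with any positive weights, predicts the whole set. So there are $\pi_k\in\Pi$ and $\mu_k\in\C$ such that $\pi\mu\ll\sum_kw_k\pi_k\mu_k$ for every $\pi\mu\in\Pi\C$. Put $\sigma:=\sum_kw_k\pi_k$ and $\nu:=\sum_kw_k\mu_k$. Then $\sigma\nu\ge w_k^2\pi_k\mu_k$ for all $k$, so $\pi\mu\ll\sigma\nu$. By (\ref{eq:ac}), $\pi\mu\ll\pi\nu$. This is (a), which trivially implies (b).

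{\em Step 2: disjoint sets.}
Suppose (d) fails for an environment $\mu$. Call a Borel set \emph{charged} if it has positive probability under some $P\in\Pi\{\mu\}$. We claim that there are uncountably many pairwise disjoint charged sets.

Assume the contrary. For each $P\in\Pi\{\mu\}$ take a maximal disjoint family of charged $P$-null sets, and let $S_P$ be the complement of its union. The family is countable, so $P(S_P)=1$. By maximality, no $P$-null subset of $S_P$ is charged.

Next take a maximal disjoint family of charged sets each of which lies in some $S_P$. It is countable; write its members as $B_k\subset S_{P_k}$. The complement $R$ of their union is not charged, since $P(R)>0$ would allow us to add $R\cap S_P$ to the family. If a Borel set $H$ is null for all the $P_k$, then no $H\cap B_k$ is charged, and so $H$ is not charged. Thus a mixture of the $P_k$ with positive weights predicts $\Pi\{\mu\}$, a contradiction.

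By inner regularity we obtain an uncountable family of disjoint closed sets $F_i$, $i\in I$, and policies $\pi_i\in\Pi$ with $\pi_i\mu(F_i)>0$.

{\em Step 3: every mixture fails.}
Use the escape rule of $\rho:=\mu$. Let $\D_i$ consist of the histories whose cylinders do not meet $F_i$, and let $\mu_i:=\mu^{\D_i}$. The class $\C:=\{\mu_i:i\in I\}$ is $\Pi$-predictable by Lemma~\ref{l:stop}.

Let $H$ be the set of trajectories that follow the escape rule from some step on. Under $\mu$ each step follows this rule with conditional probability at most $1/2$, so $\pi\mu(H)=0$ for every $\pi$. As $F_j$ is closed, a trajectory has no prefix in $\D_j$ exactly when it lies in $F_j$. Hence $\pi\mu_j$ agrees with $\pi\mu$ on $F_j$ and is concentrated on $F_j\cup H$. It follows that
$$
\pi_i\mu_i(F_i\setminus H)>0,\qquad\pi_i\mu_j(F_i\setminus H)=0\quad\text{for }j\ne i .
$$
In particular, the $\mu_i$ are distinct, so any prior $W$ on $\C$ has $W(\{\mu_i\})=0$ for some $i$. Its mixture $\nu$ satisfies $\pi_i\nu(F_i\setminus H)=0$. Thus $\pi_i\mu_i\not\ll\pi_i\nu$, and (b) fails.

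Finally, let the policies be open-loop. If $\sigma$ predicts $\Pi$, then $\sigma\mu$ predicts $\Pi\{\mu\}$. If $Q$ predicts $\Pi\{\mu\}$, then its marginal on $\A^\infty$ predicts $\Pi$.
\end{proof}

We turn to KL divergence, where the failure of mixtures can be measured. Put $m(n):=\lceil2\log n\rceil$. Fix $n_0\ge4$ such that $n\log|\A|+2<n^2$ and $n+m(n)<n^2$ for all $n\ge n_0$. Call a set $T$ of integers \emph{sparse} if its elements are at least $n_0$ and each is at least the square of the preceding one. A sparse set may be finite or empty, and every infinite subset of $\N$ has an infinite sparse subset.

\begin{theorem}\label{th:cost}
(i) For every class $\C$ and every measure $Q$ on $\Z^\infty$ there is a discrete mixture $\nu$ over $\C$ such that, for all $\mu\in\C$, all policies $\pi$ and all $n$,
\begin{equation}\label{eq:up}
d_n(\pi\mu,\pi\nu)\le d_n(\pi\mu,Q)+2\log(n+1)+1 .
\end{equation}

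(ii) There are a compact class $\C^*$ of deterministic environments and a predictor $\rho$ with $d_n(\pi\mu,\pi\rho)\le9\log(n+1)$ for all $\mu\in\C^*$, all policies $\pi$ and all $n$, such that the following holds. For every mixture $\nu$ over $\C^*$ there is a measure $\sigma$ on $\A^\infty$ such that, for every open-loop $\pi$ and every sparse $T$, some $\mu\in\C^*$ satisfies
\begin{equation}\label{eq:low}
d_{n+m(n)}(\pi\mu,\pi\nu)\ge d_n(\pi,\sigma)-2\log(n+1)-2\quad\text{for all }n\in T .
\end{equation}
\end{theorem}

To compare the two parts, take $Q=\sigma\rho$ with $\pi$ and $\sigma$ open-loop. By (\ref{eq:chain}), part (i) turns any predictor of actions $\sigma$ into a prior whose regret against $\rho$ is at most $d_n(\pi,\sigma)+O(\log n)$. Part (ii) turns any prior on $\C^*$ back into a predictor of actions of the same quality, up to logarithmic terms and a logarithmic delay. When $|\A|=1$, part (i) is the bound of \cite{R18} with a smaller constant.

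The proof of (i) rests on the first-order condition for log-optimal portfolios \cite{BC}, which also underlies the reverse information projection \cite{Li}. The point is that the optimization does not involve the policy. For (ii), the environment occasionally announces how many bits a code of its own choice would spend on the actions taken so far. This number is short, so it is cheap to predict. A Bayesian, however, can give it a high probability only by giving a high prior weight to codes that compress the actions equally well.

\begin{proof}
\noindent{\em Step 1: the upper bound.}
Fix $n$. Let $S$ be the set of $z\in\Z^n$ such that $Q(z)>0$ and $\mu(z)>0$ for some $\mu\in\C$. Let $K$ be the closed convex hull of the vectors $(\mu(z))_{z\in\Z^n}$, $\mu\in\C$. The function
$$f(\kappa):=\sum_{z\in S}Q(z)\log\kappa(z)$$
is upper semicontinuous on the compact set $K$, and is finite at some finite average of elements of $\C$. So it has a maximizer $\kappa$, which is positive on $S$. For $\mu\in\C$, the right derivative of $t\mapsto f((1-t)\kappa+t\mu)$ at $0$ is not positive. This means that
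$$
\sum_{z\in S}Q(z)\frac{\mu(z)}{\kappa(z)}\le Q(S)\le1 .
$$
Let $P=\pi\mu$. We may assume $d_n(P,Q)<\infty$, and then $P(S)=1$. By Jensen's inequality,
$$
\E_P\log\frac{\mu(z)}{\kappa(z)}-d_n(P,Q)=\E_P\log\frac{Q(z)\mu(z)}{P(z)\kappa(z)}\le0 .
$$
Choose a finite mixture $\nu_n$ over $\C$ with $\nu_n\ge\kappa/2$ on $S$, and let $\nu:=\sum_nw_n\nu_n$. Then $d_n(\pi\mu,\pi\nu)\le d_n(P,Q)+\log(2/w_n)$, which gives (\ref{eq:up}).

{\em Step 2: the class $\C^*$.}
An element of $\C^*$ is specified by a sparse set $T$ and, for each $n\in T$, a function $\ell_n:\A^n\to\{0,\dots,2^{m(n)}-1\}$ that satisfies Kraft's inequality
$$\sum_{a\in\A^n}2^{-\ell_n(a)}\le1 .$$
For each $n\in T$ the environment outputs 1 on step $n$, followed by the $m(n)$ binary digits of $\ell_n(a_{1..n})$. On all other steps it outputs 0. These blocks are disjoint, because $n+m(n)<n^2$. They can be located by reading the outcomes from left to right. The parameters form a closed subset of a countable product of finite sets, and the environment is a continuous and injective function of them. So $\C^*$ is compact, and we may regard a prior on $\C^*$ as a measure on the parameters.

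Outside blocks, let $\rho$ give probability $1/(t+1)$ to the outcome 1 on step $t$, and the rest to 0. After such a 1, let it predict $m(t)$ fair bits. Up to time $n$, the zeros outside blocks cost at most $\sum_{t\le n}\log\frac{t+1}t=\log(n+1)$. A block that starts at $t\ge4$ costs at most $\log(t+1)+m(t)\le4\log t$. Sparseness gives $\sum_{t\in T,\,t\le n}\log t\le2\log n$. Thus $-\log\rho(z_{1..n})\le9\log(n+1)$ on every history that an element of $\C^*$ can produce.

{\em Step 3: from a prior to a predictor of actions.}
Let $\nu$ be the mixture of a prior $W$, and denote by $(T',\ell')$ the parameters drawn from $W$. For $a\in\A^n$ let
$$
q_n(a):=\int_{\{n\in T'\}}2^{-\ell'_n(a)}\,dW .
$$
By Kraft's inequality, $\sum_aq_n(a)\le1$. Take a measure $\sigma_n$ on $\A^\infty$ with $\sigma_n\ge q_n$ on $\A^n$, and put $\sigma:=\sum_nw_n\sigma_n$.

Given $\pi$ and $T$, let $\mu$ be the environment with parameters $T$ and
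$$
\ell_n(a):=\left\lceil-\log\frac{\pi(a)+|\A|^{-n}}2\right\rceil .
$$
These functions satisfy Kraft's inequality and $0\le\ell_n(a)\le n\log|\A|+2<2^{m(n)}$, so $\mu\in\C^*$. They also satisfy $2^{-\ell_n(a)}\ge\pi(a)/4$.

Let $n\in T$, let $z$ be a history of length $n+m(n)$ with $\pi\mu(z)>0$, and let $a$ be its first $n$ actions. An element of $\C^*$ can produce $z$ only if $n\in T'$ and $\ell'_n(a)=\ell_n(a)$. Therefore
$$
\nu(z)\le W\big(n\in T',\ \ell'_n(a)=\ell_n(a)\big)\le2^{\ell_n(a)}q_n(a)\le\frac{4\sigma(a)}{w_n\pi(a)} .
$$
Since $\mu(z)=1$, taking the $\pi\mu$-expectation of $-\log\nu(z)$ gives (\ref{eq:low}).
\end{proof}

For a set $\Pi$ of open-loop policies, define the minimax losses
$$
V(\Pi):=\inf_\sigma\sup_{\pi\in\Pi}\bar d(\pi,\sigma),\qquad
V(\Pi,\C):=\inf_\rho\sup_{\pi\in\Pi,\,\mu\in\C}\bar d(\pi\mu,\pi\rho),
$$
where $\sigma$ ranges over the measures on $\A^\infty$. The first of these is the value studied in \cite{R17}. Let $V_{\rm mix}(\Pi,\C)$ be defined as $V(\Pi,\C)$, with $\rho$ restricted to mixtures over $\C$.

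\begin{corollary}\label{cor}
For every set $\Pi$ of open-loop policies,
$$
\max_\C\big(V_{\rm mix}(\Pi,\C)-V(\Pi,\C)\big)=V(\Pi),
$$
and the maximum is attained at $\C^*$, for which $V(\Pi,\C^*)=0$. Moreover, in expected average KL divergence, if $\Pi$ is predictable then every $\Pi$-predictable class is predicted under $\Pi$ by a discrete mixture over it. If $\Pi$ is not predictable, then no mixture over $\C^*$ predicts $\C^*$ under $\Pi$.
\end{corollary}
\begin{proof}
By (\ref{eq:up}) with $Q=\sigma\rho$ and (\ref{eq:chain}), for any $\C$, $\rho$ and open-loop $\sigma$ there is a discrete mixture $\nu$ with
$$\bar d(\pi\mu,\pi\nu)\le\bar d(\pi\mu,\pi\rho)+\bar d(\pi,\sigma)\quad\text{for all }\pi\in\Pi,\ \mu\in\C.$$
Conversely, let $\nu$ be a mixture over $\C^*$ and take $\sigma$ from Theorem~\ref{th:cost}(ii). For $\pi\in\Pi$ choose an infinite sparse set along which $d_n(\pi,\sigma)/n$ tends to $\bar d(\pi,\sigma)$. As $m(n)=o(n)$, (\ref{eq:low}) gives a $\mu\in\C^*$ with $\bar d(\pi\mu,\pi\nu)\ge\bar d(\pi,\sigma)$. All the statements follow from these two inequalities and the logarithmic loss of $\rho$ on $\C^*$.
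\end{proof}

For example, the stationary processes form a predictable set \cite{BR88}, so Theorem~2 of \cite{R09} holds under arbitrary unknown stationary inputs. For the set of all action sequences the gap is $\log|\A|$. If $|\A|>|\X|$, every mixture over $\C^*$ is then worse, in the worst case, than guessing uniformly.

The class $\C^*$ is of no use against an agent that reacts to outcomes, since the agent may become trivial as soon as it sees an announcement. The next theorem covers such agents.

\begin{theorem}\label{th:kl}
Let $\Pi$ be an analytic set of policies. For prediction in expected average KL divergence, the following are equivalent.
\begin{itemize}
\item[(a)] Every analytic $\Pi$-predictable class $\C$ is predicted under $\Pi$ by a discrete mixture over $\C$.
\item[(b)] Every compact $\Pi$-predictable class $\C$ is predicted under $\Pi$ by a mixture over $\C$.
\item[(c)] For every analytic $\Pi$-predictable class $\C$, the set $\Pi\C$ is predictable.
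\end{itemize}
If (c) fails, there are a compact $\Pi$-predictable class $\C'$ and a constant $c>0$ such that every mixture $\nu$ over $\C'$ has $\bar d(\pi\mu,\pi\nu)\ge c$ for some $\pi\in\Pi$ and $\mu\in\C'$.
\end{theorem}

As in Theorem~\ref{th:tv}, we use locks, which do not disturb the agent until they close. Disjoint sets alone no longer suffice, because the mixture has to be wrong by an exponential factor. We show that an unpredictable set of measures contains codes of positive rate with two properties. Each message is decoded correctly with probability bounded away from zero, and it is very rarely mistaken for another message. These are codes with erasures in the sense of \cite{Forney}. They are found greedily, in the manner of \cite{Feinstein} and of the covering argument of \cite{R09}. We then arrange the codes in a tree by a Cantor scheme (see \cite{Kechris}), and attach to each branch a lock that closes when a message off the branch is decoded.

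\begin{proof}
Theorem~\ref{th:cost}(i) gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. It remains to prove the last statement.

Let $\C$ be analytic, let $\rho$ predict $\C$ under $\Pi$, and suppose that $\Pi\C$ is not predictable. Let $\theta\mapsto(\pi_\theta,\mu_\theta)$ be a continuous map of $\Theta:=\N^\N$ onto $\Pi\times\C$, and put $P_\theta:=\pi_\theta\mu_\theta$. For each $H\subset\Z^n$, the probability $P_\theta(H)$ is continuous in $\theta$.

\noindent{\em Step 1: cells.}
Call $B\subset\Theta$ \emph{$\delta$-small} if there is a measure $Q$ such that, for every $\theta\in B$, some $\delta'<\delta$ satisfies
$$
P_\theta\big\{z\in\Z^n:P_\theta(z)>2^{\delta'n}Q(z)\big\}\le\delta\quad\text{for all large }n.
$$
A countable union of $\delta$-small sets is $\delta$-small: mix the corresponding measures, and absorb the weights by a slight increase of $\delta'$.

Suppose that $\Theta$ is $1/k$-small for every $k$, with measures $Q_k$. Let $Q:=\frac12\gamma+\frac12\sum_kw_kQ_k$, where $\gamma$ is uniform on $\Z^\infty$. On $\Z^n$ the function $\log(P_\theta/Q)$ never exceeds $n\log|\Z|+1$. For large $n$, it is at most $n/k+\log(2/w_k)$ with $P_\theta$-probability at least $1-1/k$. Hence $\bar d(P_\theta,Q)\le(1+\log|\Z|)/k$ for all $k$ and $\theta$, so $Q$ predicts $\Pi\C$. This contradicts our assumption.

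Fix, then, a $\delta\in(0,1)$ for which $\Theta$ is not $\delta$-small, and say \emph{small} for $\delta$-small. Remove from $\Theta$ all its small cylinders. There are countably many, so their union is small, and the remainder $\Theta_0$ is closed and non-empty. A \emph{cell} is a non-empty intersection of $\Theta_0$ with a cylinder of $\Theta$. No cell is small, since otherwise its cylinder would be small and would have been removed.

{\em Step 2: a code in each cell.}
Let $B$ be a cell, let $R_1,\dots,R_r$ be measures on $\Z^\infty$, and let $\epsilon\in(0,1)$. We claim that for infinitely many $n$ there are at least $2^{\delta n/7}$ points $\theta_i\in B$, and disjoint sets $D_i\subset\Z^n$ with union $D$, such that
\begin{equation}\label{eq:code}
P_{\theta_i}(D_i)>\delta/2,\qquad P_{\theta_i}(D\setminus D_i)\le\epsilon,\qquad R_j(D)\le\epsilon\qquad\text{for all }i,j.
\end{equation}
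We may assume $r\ge1$.

Put $L:=2^{\delta n/2}$. Call $n$ \emph{hard} if for every distribution $q$ on $\Z^n$ some $\theta\in B$ has $P_\theta\{z:P_\theta(z)>Lq(z)\}>\delta$. There are infinitely many hard $n$. Otherwise, for each large $n$ take a $q$ for which no such $\theta$ exists, and extend it to a measure $Q_n$ on $\Z^\infty$; take $Q_n$ arbitrary for the other $n$. Then $\sum_nw_nQ_n$ shows that $B$ is small, with $\delta'=3\delta/4$.

Let $n$ be hard, and put $N:=\lfloor2^{\delta n/6}\rfloor$ and $\eta:=N(r+N)/L$. Take $n$ so large that $\eta\le\min(\epsilon,\delta/2)$ and $\epsilon N/4\ge2^{\delta n/7}$. For $i=1,\dots,N$ in turn, let $q_i$ be the average of $R_1,\dots,R_r,P_{\theta_1},\dots,P_{\theta_{i-1}}$ on $\Z^n$. Choose $\theta_i\in B$ such that the set
$$T_i:=\{z\in\Z^n:P_{\theta_i}(z)>Lq_i(z)\}$$
has $P_{\theta_i}(T_i)>\delta$. Since $q_i(T_i)\le1/L$, each measure in the average $q_i$ gives $T_i$ probability at most $(r+N)/L$. The sets $D_i:=T_i\setminus\bigcup_{k>i}T_k$ are disjoint, and
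$$
P_{\theta_i}(D_i)>\delta-\eta\ge\delta/2,\qquad R_j\Big(\bigcup_iD_i\Big)\le\eta\le\epsilon .
$$

To obtain the middle inequality in (\ref{eq:code}) we thin out the family. Mark each index independently with probability $\epsilon/2$. Let $s_i$ be the sum of $P_{\theta_i}(D_k)$ over the marked $k\ne i$. The sets $D_k$ are disjoint, so $s_i$ has mean at most $\epsilon/2$, and $s_i\le\epsilon$ with probability at least $1/2$. This event is independent of whether $i$ is marked. Hence for some marking at least $\epsilon N/4$ marked indices have $s_i\le\epsilon$. Keeping only these indices proves the claim.

{\em Step 3: a tree of codes.}
We construct a finitely branching rooted tree with distinct times $n_u$ attached to its nodes. Each node $u$ will have at least $2^{\delta n_u/7}$ children $v$, each carrying a set $D_v\subset\Z^{n_u}$. We also construct a continuous map $b\mapsto\theta(b)$ from the infinite branches to $\Theta$ such that
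\begin{equation}\label{eq:tree}
P_{\theta(b)}(D_v)>\frac\delta2\ \text{ for each non-root }v\in b,\qquad\sum_{v\notin b}P_{\theta(b)}(D_v)\le\frac\delta4 .
\end{equation}

Before stage $k=1,2,\dots$ we have a finite tree with a cell attached to each leaf. Initially there is only the root, with the cell $\Theta_0$. At stage $k$, let $u$ be one of the oldest leaves and let $\epsilon_k:=\delta2^{-k-3}$. Choose a point $\theta_{u'}$ in the cell of every other leaf $u'$. Apply Step~2 to the cell of $u$, the measures $P_{\theta_{u'}}$ and $\epsilon_k$, with a time $n_u$ larger than all times used before. Give $u$ one child $v$ for each of the resulting pairs $(\theta_v,D_v)$, and let $D$ be the union of these $D_v$.

Now attach new cells to all the leaves, each defined by a cylinder of length at least $k$. By (\ref{eq:code}) and continuity, this can be done as follows.
\begin{itemize}
\item An old leaf $u'\ne u$ gets a cell that contains $\theta_{u'}$, lies in its previous cell, and on which $P_\theta(D)<2\epsilon_k$.
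\item A new leaf $v$ gets a cell that contains $\theta_v$, lies in the cell of $u$, and on which $P_\theta(D_v)>\delta/2$ and $P_\theta(D\setminus D_v)<2\epsilon_k$.
\end{itemize}

Every node receives children at some stage. A branch $b$ of the final tree passes through exactly one leaf of each of the finite trees. The corresponding cells are closed, non-empty and nested, and their cylinders have lengths tending to infinity. So they have exactly one common point, $\theta(b)$. If two branches pass through the same leaf after stage $k$, their points agree in the first $k$ coordinates; hence $\theta(\cdot)$ is continuous. The first part of (\ref{eq:tree}) holds by construction. The nodes created at stage $k$ that are not on $b$ contribute less than $2\epsilon_k$ to the sum in (\ref{eq:tree}), and $\sum_k2\epsilon_k=\delta/4$.

{\em Step 4: the resulting class.}
Using the escape rule of $\rho$, define
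$$
\D_b:=\bigcup_{v\notin b}D_v,\qquad\lambda_b:=(\mu_{\theta(b)})^{\D_b},\qquad\C':=\{\lambda_b:b\text{ is a branch}\}.
$$
The class $\C'$ is $\Pi$-predictable by Lemma~\ref{l:stop}. Only finitely many sets $D_v$ consist of histories shorter than a given length. So whether a given history has a prefix in $\D_b$ is determined by a finite part of $b$. Together with the continuity of $\theta(\cdot)$, this shows that $b\mapsto\lambda_b$ is continuous. The space of branches is compact, and hence so is $\C'$.

{\em Step 5: every mixture fails.}
A Borel measure on a continuous image of a compact metric space is the image of a Borel measure on that space. Thus any mixture over $\C'$ has the form $\nu=\int\lambda_{b'}\,dW(b')$ for a measure $W$ on branches. Define a branch $b$ by always moving to a child whose set of branches has the least $W$-probability. For $v\in b$ with parent $u$, this gives
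\begin{equation}\label{eq:light}
W\{b':v\in b'\}\le2^{-\delta n_u/7}.
\end{equation}
Let $\pi:=\pi_{\theta(b)}$ and $P:=P_{\theta(b)}$. Fix $v\in b$ with parent $u$, and write $n:=n_u$.

Let $H_n\subset\Z^{2n}$ be the set of histories that follow the escape rule on all the steps $n+1,\dots,2n$. Then $\pi\rho(H_n)\le2^{-n}$. Since $\pi\rho$ predicts $P$, (\ref{eq:fano}) gives
$$P(H_n)\le\frac{d_{2n}(P,\pi\rho)+1}n=o(1).$$
Let $G$ be the set of $z\in\Z^{2n}\setminus H_n$ such that $z_{1..n}\in D_v$ and no prefix of $z$ is in $\D_b$. On $G$ we have $\lambda_b=\mu_{\theta(b)}$. So, by (\ref{eq:tree}),
$$\pi\lambda_b(G)=P(G)\ge\delta/2-\delta/4-P(H_n)=\delta/4-o(1).$$

On the other hand, let $b'$ be a branch that does not contain $v$. Then $D_v\subset\D_{b'}$, so $\lambda_{b'}$ follows the escape rule after any history in $D_v$. Hence $\lambda_{b'}(z)=0$ for all $z\in G$. By (\ref{eq:light}), $\pi\nu(G)\le2^{-\delta n/7}$. Applying (\ref{eq:fano}) once more, we obtain
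$$
d_{2n}(\pi\lambda_b,\pi\nu)\ge\Big(\frac\delta4-o(1)\Big)\frac{\delta n}7-1 .
$$
As $v$ moves along $b$, $n$ tends to infinity, and so $\bar d(\pi\lambda_b,\pi\nu)\ge\delta^2/56$.
\end{proof}

Condition (d) of Theorem~\ref{th:tv} is missing from Theorem~\ref{th:kl}, and it cannot be added. The reason is that an agent can check, at the cost of one bit of outcome, that the environment knows a long password. The check is the random inner-product test for equality \cite{KN}.

\begin{proposition}\label{pr}
Let $\A=\X=\{0,1\}$. There is a compact set $\Pi$ of policies such that $\Pi\{\mu\}$ is predictable in expected average KL divergence for every environment $\mu$, but conditions (a)--(c) of Theorem~\ref{th:kl} fail.
\end{proposition}
\begin{proof}
Divide time into rounds $j=1,2,\dots$ of length $2j$. Let $u_j\in\{0,1\}^j$ be the actions in the first half of round $j$, and let $y_j$ be the last outcome in that half. For a sequence $s=(s_j)$ with $s_j\in\{0,1\}^j$, say that test $j$ is \emph{passed} if $y_j=\langle s_j,u_j\rangle$, the inner product modulo 2. The policy $\pi_s$ plays fair coin tosses in the first half of each round. In the second half of round $j$ it plays $s_j$ if tests $1,\dots,j$ were all passed, and $0^j$ otherwise. The set $\Pi$ of all the $\pi_s$ is compact.

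Let $\mu_s$ output $y_j=\langle s_j,u_j\rangle$ in each round, and 0 on all other steps. The class $\C$ of these environments is compact. It is $\Pi$-predictable, with a loss of one bit per round. Given a measure $Q$, choose $s_1,s_2,\dots$ in turn, each time minimizing the $Q$-probability that the actions in the second halves of rounds $1,\dots,J$ are $s_1,\dots,s_J$. At time $n=J(J+1)$ this event has $Q$-probability at most $2^{-n/2}$ and $\pi_s\mu_s$-probability 1. By (\ref{eq:fano}), $\bar d(\pi_s\mu_s,Q)\ge1/2$. So (c) fails, and with it (a) and (b).

Now fix any environment $\mu$. Let $h$ be a history that ends just before round $j$. For $r\in\{0,1\}^j$, let $p(h,r)$ be the probability that $y_j=\langle r,u_j\rangle$ when $\mu$ continues from $h$ and $u_j$ is uniform. For $r\ne r'$ the two inner products agree with probability $1/2$, so $p(h,r)+p(h,r')\le3/2$. Hence at most one word $r$ has $p(h,r)>3/4$. Call it $r(h)$, and put $r(h):=0^j$ if there is none.

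Let $\sigma$ predict fair tosses in the first half of round $j$. In the second half let it use the equal-weight mixture of the word $0^j$, the word $r(h)$ and a uniformly random word. Under $\pi_s\mu$, call round $j$ \emph{bad} if all earlier tests were passed and $s_j\ne r(h)$. Round $j$ contributes at most $\log3$ to $\log(\pi_s/\sigma)$, plus at most $j$ more if it is bad. Given the past, a bad round contains the first failed test with probability at least $1/4$. So the expected number of bad rounds is at most 4, and
$$d_{J(J+1)}(\pi_s\mu,\sigma\mu)\le J\log3+4J .$$
Since $d_n$ is non-decreasing, $d_n(\pi_s\mu,\sigma\mu)=O(\sqrt n)$ for every $s$.
\end{proof}

\section{Discussion}
Both theorems of \cite{R09} extend to environments with actions as long as the actions are themselves predictable. The lower bounds show that they extend no further: without restriction for total variation and for open-loop policies, and among analytic sets for KL divergence with feedback. A general forecaster can take the actions as given. A prior over environments, in the worst case, has to pay for predicting them.

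Three questions remain. First, analyticity is used only for the lower bound in Theorem~\ref{th:kl}, and we do not know whether it can be dropped. Second, the exact cost of being Bayesian was found only for open-loop policies. With feedback, (\ref{eq:up}) with a uniform $\sigma$ bounds it by $\log|\A|$, and this is attained whenever $\Pi$ contains all action sequences. For other sets of policies, Theorem~\ref{th:kl} gives a positive lower bound that we have not tried to optimize.

Third, our lower bounds concern priors on environments or, equivalently, priors under which the policy and the environment are independent. They do not cover a joint prior that treats the agent's actions as evidence about the environment. It would be interesting to know how much dependence of this kind is needed to restore consistency.

\end{document}
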